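\documentclass[a4paper]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[utf8]{inputenc}
\usepackage[round]{natbib}
\newcommand{\esp}{\mathbb{E}}
\newcommand{\prob}{\mathbb{P}}
\newcommand{\var}{\mathbb{V}}
\theoremstyle{plain}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}

\title{Optimal estimation of the case fatality rate\\ from daily totals of cases and deaths}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
During an outbreak, the case fatality rate is usually estimated from two public series: the daily totals of confirmed cases and of deaths. The customary estimators are biased when fatality changes over time, and the unbiased estimator of Alvarez, Fragal\'a and Valdora needs every death to be linked to its confirmation date. In this work the minimax error attainable without that link is determined, for arbitrary daily probabilities of death.

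Suppose that cases grow by a factor $\gamma$ per day and that the distribution $F$ of the time from confirmation to death is known. Let $\zeta$ be the smallest modulus of a zero of its generating function. If $\zeta>\gamma^{-1/2}$, an explicit unbiased estimator based on the totals attains the parametric rate and the exact minimax constant. If $\gamma^{-1}<\zeta<\gamma^{-1/2}$, the optimal rate is a slower power of the number of cases, and the same estimator attains it. If $\zeta\le\gamma^{-1}$, no estimator based on the totals is uniformly consistent. An explicit formula is also obtained for epidemics with several waves.

For finite samples, losing the link is shown to replace the variance inflation $1/F$ by at least $1/F^2$. A modification of the estimator of Garske et al.\ attains this bound for a class of delays that includes the negative binomial. Finally, the totals are shown to be unable to compensate for ignorance of $F$.
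\end{abstract}

\section{Introduction}

Decisions at the start of an epidemic depend on how many of the diagnosed patients are going to die. The quantity that summarizes this is the case fatality rate $cfr(t)$, the probability of eventual death for a person drawn at random from the cases confirmed up to day $t$. It is needed on day $t$, when many of those outcomes are still unknown.

The ``naive'' rate, cumulative deaths over cumulative cases, misses the deaths that are yet to come. \citet{garske} and \citet{nishiura} correct it by means of the distribution $F$ of the time from confirmation to death. Their correction uses only the daily totals of cases and deaths, but it is biased if the probability of death depends on the day of confirmation. \citet{gold24} show that the bias of such ratio estimators can be large in practice.

\citet{afv} remove the bias. They weight each observed death by $1/F(j)$, where $j$ is the number of days elapsed since the case was confirmed. The resulting estimator is unbiased however fatality changes, provided that $F(0)>0$. As they point out, it needs more information than that of Garske et al.: the confirmation date of every deceased patient. Argentina published such records for COVID-19, but often only the totals are available. This raises the question studied here. Is the link between deaths and confirmation dates necessary, and how much accuracy is lost without it?

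Working from totals is a deconvolution problem, related to the back-calculation of \citet{bg} and to its real-time version in \citet{jahja}. The closest works are \citet{qu} and \citet{gold25}, who estimate the daily fatality rates by penalized deconvolution and assess their methods numerically. To our knowledge, neither lower bounds nor optimal rates are available for this problem. It is classical that a causal filter has a stable inverse only if its transform has no zeros in a suitable region, and \citet{apr} derive rates for Laplace deconvolution under an assumption of this kind. Here zeros are allowed, and their statistical cost is computed.

In this work the question is answered as follows. Theorem~\ref{t:general} reduces the minimax error to a convex program. Theorem~\ref{t:zeros}, the main result, evaluates it for an exponentially growing epidemic and every $F$. There are three regimes, separated by two sharp thresholds, in which losing the link costs a constant factor, a power of the sample size, or consistency itself. Theorem~\ref{t:curves} treats general epidemic curves. Theorem~\ref{t:square} compares linked data and totals with constants that are uniform in $F$, which matters when few patients die soon after confirmation. Theorem~\ref{t:unknown} treats an imperfectly known $F$. Examples are given in Section~\ref{s:examples}. They show that the link can be dispensed with for the delay distribution that \citet{afv} fitted to Argentina.

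\section{Proposed estimators}

\subsection{Main definitions and notation}

The model is that of \citet{afv}. The following notation is used.
\begin{itemize}
\item $c_d$ is the known, non-random number of cases confirmed on day $d\ge0$, and $r_t=\sum_{d=0}^tc_d\ge1$. On day $t$ these cases have \emph{age} $t-d$.
\item $p_d$ is the probability that a case of day $d$ eventually dies. The vector $p=(p_0,\dots,p_t)$ is an unknown element of $[0,S]^{t+1}$, where $0<S\le1$.
\item $F_d$ and $f_d$ are the distribution function and the probability function of the delay $T\in\{0,1,\dots\}$ from confirmation to death, for a fatal case of day $d$. They are known, except in Section~\ref{s:unknown}.
\item $Y_s$ is the number of deaths on day $s$, and $m_s=\sum_{d\le s}c_df_d(s-d)$, so that $\esp Y_s\le Sm_s$.
\end{itemize}
Different cases are independent. The parameter to be estimated is
\[
cfr(t)=\frac1{r_t}\sum_{d=0}^tc_dp_d .
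\]
The \emph{totals} are $Y_0,\dots,Y_t$. The \emph{linked data} also give the confirmation day of each of these deaths. The estimator of Alvarez et al., denoted by $CFR(t)$, uses the linked data. The minimax risk for the totals is
\[
R_A(t)=\inf_{\hat\theta}\ \sup_{p\in[0,S]^{t+1}}\esp\big(\hat\theta(Y_0,\dots,Y_t)-cfr(t)\big)^2 ,
\]
and $R_L(t)$ is defined in the same way for the linked data.

We write $x\lesssim y$ if $x\le Cy$ for a constant $C$, and $x\asymp y$ if also $y\lesssim x$. Each theorem says what its constants depend on; they never depend on $t$. The assumptions involve a constant $B\ge1$. By convention, $0/0=0$ and $1/0=\infty$.

\subsection{A minimax estimator for $\boldsymbol{cfr(t)}$}

Given weights $w=(w_0,\dots,w_t)$, set $CFR_w(t)=r_t^{-1}\sum_sw_sY_s$ and
\begin{equation}\label{e:J}
J(w)=S\sum_{d=0}^tc_d\Big|1-\sum_{s=d}^tf_d(s-d)w_s\Big|+\Big(S\sum_{s=0}^tm_sw_s^2\Big)^{1/2}.
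\end{equation}
After division by $r_t$, the two terms bound the bias and the standard deviation. Let $\Omega=\min_wJ(w)$. Consider the assumption
\[
\textbf{A1}:\quad\sum_{d\le t:\ c_d>0}e^{-c_d}\le B ,
\]
which only limits the number of days with very few cases. The proofs of all the theorems are in the Appendix.

\begin{theorem}\label{t:general}
$(i)$ For all $w$ and $p$, $\esp(CFR_w(t)-cfr(t))^2\le J(w)^2/r_t^2$.

\noindent$(ii)$ There is an absolute constant $\kappa>0$ such that, under \textbf{A1}, every estimator $\hat\theta$ based on the totals satisfies
\[
\sup_p\prob\Big(|\hat\theta-cfr(t)|\ge\frac{\kappa\,\Omega}{\sqrt B\,r_t}\Big)\ge\frac14 .
\]
Hence $R_A(t)\asymp\Omega^2/r_t^2$, with constants depending only on $B$.
\end{theorem}

By Markov's inequality, $CFR_w(t)\pm J(w)/(r_t\sqrt\alpha)$ is a confidence interval of level $1-\alpha$ on every day of the epidemic.

The near optimality of linear estimators found by convex programming is due to \citet{donoho} for Gaussian data, and to \citet{jn} for certain exponential families that include the Poisson. The totals are neither Poisson nor independent, and their covariances carry information about $p$. The additional step in the proof is a prior on $p$ under which the totals coincide, with high probability, with independent Poisson variables.

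\subsection{An unbiased estimator based on the totals}

From now on $F_d=F$ for all $d$. Write $f_k=\prob(T=k)$ and
\[
\phi(z)=\sum_{k\ge0}f_kz^k,\qquad z\in\mathbb C,\ |z|\le1 .
\]
If $f_0>0$, the first term of \eqref{e:J} can be made zero. Define $a_0,a_1,\dots$ recursively by $\sum_{k=0}^jf_ka_{j-k}=1$, and set
\[
CFR_A(t)=\frac1{r_t}\sum_{j=0}^ta_jY_{t-j}.
\]
A case of age $j$ contributes to the sum a variable with mean $p_{t-j}$ and second moment $p_{t-j}q_j$, where $q_j=\sum_{k\le j}f_ka_{j-k}^2\ge1$. So $CFR_A(t)$ is unbiased for every $p$, and
\begin{equation}\label{e:var}
\var(CFR_A(t))=\frac1{r_t^2}\sum_{j=0}^tc_{t-j}\,p_{t-j}\,(q_j-p_{t-j}).
\end{equation}

The generating function of the $a_j$ is $1/((1-z)\phi(z))$. Thus they are the partial sums of the coefficients $b_j$ of $1/\phi$. If $\phi$ has no zeros in the closed unit disc, then $\sum|b_j|<\infty$ by Wiener's lemma. The weights are then bounded, and the variance is $O(1/r_t)$ for every epidemic curve. If moreover the $p_d$ stay away from $0$ and $1$ and $r_t\to\infty$, Lindeberg's theorem gives asymptotic normality.

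When $\phi$ has zeros inside the disc, the weights grow exponentially. Let $\zeta$ be the smallest modulus of a zero of $\phi$ in $|z|<1$, with $\zeta=1$ if there is none. If $\zeta<1$, let $\nu$ be the highest multiplicity among the zeros of modulus $\zeta$. The beginning of an outbreak is described by
\[
\textbf{A2}:\quad B^{-1}\gamma^d\le c_d\le B\gamma^d\ \text{ for all }d,\text{ where }\gamma>1 .
\]

\begin{theorem}\label{t:zeros}
Let $F$ be any delay distribution and assume \textbf{A2}.

\noindent$(i)$ For $t\ge1$, with constants depending on $F$, $\gamma$, $S$ and $B$,
\[
R_A(t)\asymp
\begin{cases}
1/r_t&\text{if }\zeta>\gamma^{-1/2},\\
t^{2\nu-1}/r_t&\text{if }\zeta=\gamma^{-1/2},\\
t^{2\nu-2}(\gamma\zeta)^{-2t}&\text{if }\gamma^{-1}<\zeta<\gamma^{-1/2},\\
1&\text{if }\zeta\le\gamma^{-1}.
\end{cases}
\]
In the first three cases $CFR_A(t)$ attains the rate. In the last, no estimator based on the totals is consistent uniformly in $p$.

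\noindent$(ii)$ Suppose also that $c_d/\gamma^d$ converges, $S\le1/2$ and $f_0>0$. Then
\[
r_tR_L(t)\longrightarrow S(1-\gamma^{-1})\sum_{j\ge0}\frac{\gamma^{-j}}{F(j)}-S^2
\]
and, if $\zeta>\gamma^{-1/2}$,
\[
r_tR_A(t)\longrightarrow S(1-\gamma^{-1})\,\phi(\gamma^{-1})\sum_{j\ge0}a_j^2\gamma^{-j}-S^2 .
\]
These limits are attained by $CFR(t)$ and $CFR_A(t)$, respectively.
\end{theorem}

In the third case the root mean squared error is $r_t^{-\beta}$ up to logarithms, where $\beta=1-\log(1/\zeta)/\log\gamma$ can be any number in $(0,1/2)$. Whenever uniform consistency is possible, regularization cannot improve on the rate of the unbiased estimator.

The mechanism is as follows. If $\phi(z_0)=0$, a perturbation of $c_dp_d$ proportional to the real part of $z_0^{-d}$ almost cancels in the expected totals, except in the first days of the epidemic. It grows like $|z_0|^{-d}$. It exceeds the sampling noise $\gamma^{d/2}$ when $|z_0|<\gamma^{-1/2}$, and it keeps up with the epidemic when $|z_0|\le\gamma^{-1}$. A fixed positive bound on $|p_{d+1}-p_d|$, or on higher differences, does not change the rates, because it is satisfied throughout $[0,S]^{t+1}$ for small $S$.

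For general curves, consider the assumptions
\[
\begin{array}{ll}
\textbf{A3}:&\sum_{k=0}^sc_{s-k}\,\prob(T\ge k)\le Bc_s\ \text{ for all }s\le t;\\[3pt]
\textbf{A4}:&f_0>0,\ \phi\text{ has no zeros on }|z|=1,\text{ and its zeros in }|z|<1\text{ are simple}.
\end{array}
\]
Assumption \textbf{A3} excludes abrupt collapses. It holds for all nondecreasing curves if $\esp T<\infty$. It also holds, whatever the number of waves, if $c_{s-k}\lesssim e^{\lambda k}c_s$ and $\esp e^{\lambda T}<\infty$ for some $\lambda>0$.

\begin{theorem}\label{t:curves}
Assume \textbf{A1}, \textbf{A3} and \textbf{A4}. Put $c_{-1}=0$ and
\[
\Psi^2=\min_{-1\le u\le t}\Big\{c_u^2\,\zeta^{-2(t-u)}+\sum_{s=u+1}^tc_s\,\zeta^{-2(t-s)}\Big\}.
\]
Then $R_A(t)\asymp1/r_t+\Psi^2/r_t^2$, with constants depending only on $F$, $S$ and $B$.
\end{theorem}

Since $R_L(t)\asymp1/r_t$ when $f_0>0$, the term $\Psi^2/r_t^2$ is the cost of losing the link. It involves $F$ only through $\zeta$.

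\subsection{Modified Garske et al.\ estimator}

The constants in Theorems~\ref{t:zeros} and~\ref{t:curves} deteriorate when few deaths occur soon after confirmation. In that situation some bias should be accepted. Suppose that $f_0>0$, and choose an auxiliary delay distribution $G$ with $G(0)>0$. Define weights by $\sum_{k\le j}f_ka^G_{j-k}=G(j)$, and consider
\begin{equation}\label{e:mod}
\frac{\sum_{j=0}^ta_j^GY_{t-j}}{\sum_{j=0}^tc_{t-j}G(j)} .
\end{equation}
The numerator has the same mean as the death toll of a disease with the same $p_d$ and with delay distribution $G$. The choice $G=F$ gives the estimator of \citet{garske}, and $G\equiv1$ gives $CFR_A(t)$.

Let $\ell$ be the smallest positive integer with $2^\ell\ge B$. For an integer $h\ge0$, let $G$ have generating function $(1+2h(1-z))^{-\ell}$, and denote by $CFR^{(h)}(t)$ the estimator \eqref{e:mod} truncated to $[0,S]$. Consider the following assumptions.
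\begin{itemize}
\item[\textbf{A5}:] $c_t,m_t>0$, and there is an integer $1\le\tau\le t+1$ such that both sequences $v=c$ and $v=m$ satisfy $v_{t-j}\le Bv_te^{-j/\tau}$ for $0\le j\le t$ and $v_{t-j}\ge v_t/B$ for $0\le j<\tau$.
\item[\textbf{A6}:] $F(2x)\le BF(x)$ for real $x>0$, and $|\phi(z)|\ge F(1/|1-z|)/B$ for $|z|<1$.
\end{itemize}
Assumption \textbf{A5} says that the epidemic has a time scale $\tau$. This is of order $1/\log\gamma$ under exponential growth, and of order $t$ for constant or polynomially growing curves. Assumption \textbf{A6} implies $f_0>0$ and is verified for some common distributions in Section~\ref{s:examples}. Define, with minima over integers,
\begin{align*}
Q_L&=\min_{0\le h\le\tau}\Big\{(Sc_th)^2+Sc_t\sum_{j=h}^{\tau-1}\frac1{F(j)}\Big\},\\
Q_A&=\min_{0\le h\le\tau}\Big\{(Sc_th)^2+Sm_t\sum_{j=h}^{\tau-1}\frac1{F(j)^2}\Big\}.
\end{align*}

\begin{theorem}\label{t:square}
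Assume \textbf{A1} and \textbf{A5}. With constants depending only on $B$:

\noindent$(i)$ For every $F$, $R_L(t)\asymp Q_L/r_t^2$ and $R_A(t)\gtrsim Q_A/r_t^2$.

\noindent$(ii)$ If \textbf{A6} holds, then $R_A(t)\asymp Q_A/r_t^2$. This order is attained by $CFR^{(h)}(t)$, where $h$ is a minimizer in $Q_A$.
\end{theorem}

With either kind of data, then, about $h$ recent days have to be given up. The remaining days are paid for at the price $1/F$ with linked data and $1/F^2$ with totals.

\subsection{Uncertainty about $\boldsymbol F$}\label{s:unknown}

Suppose now that $F$ is only known to belong to a set $\mathcal F$. Let $R_A(t;\mathcal F)$ be the minimax risk for the totals when the supremum is also taken over $F\in\mathcal F$, and let
\[
\delta=\sup_{F,F'\in\mathcal F}\ \frac1{r_t}\sum_{d=0}^tc_d\,|F(t-d)-F'(t-d)| .
\]

\begin{theorem}\label{t:unknown}
Assume \textbf{A1} and $c_0\le\dots\le c_t$.

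\noindent$(i)$ $R_A(t;\mathcal F)\gtrsim1/r_t+\delta^2$, with a constant depending only on $S$ and $B$.

\noindent$(ii)$ Let $F^*\in\mathcal F$ have a generating function with no zeros in $|z|\le1$. Then $CFR_A(t)$ computed with $F^*$ has maximal risk $\lesssim1/r_t+\delta^2$, with a constant depending only on $F^*$.
\end{theorem}

So the totals cannot reduce the order of the error caused by the initial uncertainty about $F$, however many cases there are. That knowledge has to come from another source.

\section{Examples}\label{s:examples}

\textbf{COVID-19 in Argentina.} The zero inflated negative binomial distribution used by \citet{afv} has
\[
\phi(z)=0.1+0.9\,(11.5-10.5z)^{-1.2}.
\]
For $|z|\le1$, the argument of the second term is at most $1.2\arcsin(21/23)<\pi/2$ in absolute value. Hence $\operatorname{Re}\phi>0.1$, and $CFR_A(t)$ is unbiased with variance $O(1/r_t)$ for every epidemic curve. Its first weights are approximately $6.76$, $4.35$, $2.80$ and $1.86$. For $\gamma=10/9$, a doubling time of about a week, the coefficients of $S$ in the two limits of Theorem~\ref{t:zeros}$(ii)$ differ by a factor of about $1.3$.

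\medskip\noindent\textbf{A very short delay.} Let $f_0=0.4$ and $f_1=0.6$, so that $\zeta=2/3$. Linked data always give the parametric rate. From the totals, uniform consistency is impossible for $\gamma\le3/2$, and the parametric rate is reached only for $\gamma>9/4$.

\medskip\noindent\textbf{A rounded gamma delay.} Let $T$ be the integer part of a gamma variable with shape $3$. As the scale tends to infinity, $f_k/f_0$ tends to $(k+1)^3-k^3$ and is bounded by it. So $\phi(z)/f_0\to(1+4z+z^2)/(1-z)^3$ locally uniformly in the disc, and $\zeta\to2-\sqrt3$ by Hurwitz's theorem. For any $\gamma<2+\sqrt3$ and a large enough scale, the last case of Theorem~\ref{t:zeros}$(i)$ therefore applies. Zeros created by discretization are familiar in control theory; see \citet{astrom}.

\medskip\noindent\textbf{Negative binomial delays.} Let $\phi(z)=(1+\sigma(1-z))^{-\alpha}$, with shape $\alpha$ and mean $\mu=\alpha\sigma$. With constants depending only on $\alpha$, one has $f_k\asymp(k+1)^{\alpha-1}(1+\sigma)^{-\alpha}$ for $k\le\sigma$. Hence
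\[
F(x)\asymp\min\Big\{1,\frac{1+x}{1+\sigma}\Big\}^\alpha,\qquad\text{while}\qquad|\phi(z)|\ge(1+\sigma|1-z|)^{-\alpha}.
\]
So \textbf{A6} holds uniformly in $\mu$. If $\alpha<2$, it also holds uniformly under zero inflation with any weight $\epsilon$, because $|\arg\phi|\le\alpha\pi/2$ gives
\[
|\epsilon+(1-\epsilon)\phi|\ge\cos(\alpha\pi/4)\,\big(\epsilon+(1-\epsilon)|\phi|\big).
\]
Moreover, \textbf{A6} is preserved, with a larger $B$, when independent delays are added, since $F_1(x/2)F_2(x/2)\le F(x)\le F_1(x)F_2(x)$ for their sum. A known delay in registering deaths can be included in this way.

Take the negative binomial with $\alpha>1$, assume \textbf{A1} and \textbf{A5} with $\tau\asymp\mu\ge1$, and let $n=Sr_t\ge1$. Theorem~\ref{t:square} gives
\[
\frac{R_L(t)}{S^2}\asymp\min\Big\{n^{-\frac2{\alpha+1}},\frac{\mu^{\alpha-1}}n\Big\},\qquad
\frac{R_A(t)}{S^2}\asymp\min\Big\{n^{-\frac2{2\alpha+1}},\frac{\mu^{2\alpha-1}}n\Big\}.
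\]
The parametric regime begins at $n\asymp\mu^{\alpha+1}$ with linked data, and only at $n\asymp\mu^{2\alpha+1}$ with totals.

\section{Concluding remarks}

Whether daily totals can replace individual records is decided by the delay distribution and the epidemic curve, so it can be checked without looking at the death counts. When the generating function has no zeros in the closed disc, a reweighted death count is unbiased and has the parametric rate. When it has a zero close enough to the origin, no method can make up for the missing confirmation dates.

The results have limitations. They concern the worst case over $p$, and a parametric model for $p$ may allow smaller errors. Apart from Theorem~\ref{t:zeros}$(ii)$, the constants have not been optimized, and no simulation study has been carried out. Theorem~\ref{t:curves} excludes multiple zeros and zeros on the unit circle, although Theorems~\ref{t:general} and~\ref{t:zeros} cover them. We do not know whether \textbf{A1} can be removed.

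\appendix
\renewcommand{\theequation}{A-\arabic{equation}}
\setcounter{equation}{0}
\section*{Appendix}
\subsection*{A\quad Proofs}

Three standard results are recalled first.
\begin{itemize}
\item \emph{Wiener's lemma.} If a power series has absolutely summable coefficients and no zeros in $|z|\le1$, then its reciprocal has absolutely summable coefficients.
\item \emph{Hardy's inequality.} $\sum_{j\ge0}\big((j+1)^{-1}\sum_{i\le j}|x_i|\big)^2\le4\sum_{i\ge0}x_i^2$.
\item \emph{The local asymptotic minimax theorem} \citep[Theorem 3.11.5]{vw}. In a locally asymptotically normal sequence of experiments with local parameter $u\in\mathbb R^N$ and nonsingular information $\mathcal I$, the lower limit of the maximal mean squared error of any estimators of $\pi^\top u$ is at least $\pi^\top\mathcal I^{-1}\pi$.
\end{itemize}

Both kinds of data are instances of one scheme. A fatal case of day $d$ is recorded in cell $s$ with probability $K_{ds}$, where $\sum_sK_{ds}\le1$, and the cell counts are observed. For the totals, $K_{ds}=f_d(s-d)$ for $d\le s\le t$. For the linked data, the numbers of observed deaths from each confirmation day are sufficient, so $K$ may be taken diagonal with $K_{dd}=F_d(t-d)$. In general $m_s=\sum_dc_dK_{ds}$, and $J$ is given by \eqref{e:J} with $K_{ds}$ in place of $f_d(s-d)$. Theorem~\ref{t:general} is proved for every $K$. Convolution of sequences indexed from $0$ is denoted by $*$.

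\begin{lemma}\label{l:poisson}
Assume \textbf{A1} and let $\eta=1/(50\sqrt B)$. For $i=0,1$, let $K^i$ be a matrix as above, let $0\le\lambda_d^i\le2\eta Sc_d$, and put $\mu^i_s=\sum_d\lambda^i_dK^i_{ds}$ and $\Lambda^i=\sum_d\lambda_d^i$. Suppose that
\[
\sum_s(\mu^1_s-\mu^0_s)^2/\mu^0_s\le\eta ,
\]
and let $\Delta=|\Lambda^1-\Lambda^0|$. Then for every estimator $\hat\theta$ there are $i\in\{0,1\}$ and $p\in[0,S]^{t+1}$ such that, under $(K^i,p)$,
\[
\prob\big(r_t|\hat\theta-cfr(t)|\ge\Delta/120\big)\ge1/4 .
\]
\end{lemma}

\noindent\textbf{Proof.} Note that $\Lambda^0$, $\Lambda^1$ and $\Delta$ are at most $Sr_t/25$.

Suppose first that $\Delta\le20\sqrt{Sr_t}$. Use $K^0$, and compare the constant vectors $p_d=S/2$ and $p_d=S/2+\Delta/(60r_t)$. Even if all final outcomes are observed, the Kullback--Leibler divergence is at most $4\Delta^2/(3600\,Sr_t)\le4/9$. By Pinsker's inequality the total variation distance is below $1/2$. The two values of $r_t\,cfr(t)$ differ by $\Delta/60$, and the claim follows.

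Suppose now that $\Delta>20\sqrt{Sr_t}$. Fix $i$ and omit it from the notation. For each $d$ take an independent Poisson process $\Pi_d$ of unit rate. Mark each of its points independently with a cell, or with none, according to row $d$ of $K$. Let $\Gamma_d$ be the $(c_d+1)$-th point, and define
\[
p_d=\min\{S,\lambda_d/\Gamma_d\}.
\]
Regard the first $c_d$ points as the cases of day $d$, and call fatal those not exceeding $p_d\Gamma_d$. Given $\Gamma_d$, these $c_d$ points form a uniform sample from $[0,\Gamma_d]$. So, given $p$, the numbers $M_d$ of fatal cases are independent $\mathrm{Bin}(c_d,p_d)$ variables, and the counts $Y$ of their marks follow the model exactly.

Let $\widetilde Y$ count the marks of all the points of the processes $\Pi_d$ in $[0,\lambda_d]$. Its coordinates are independent Poisson variables with means $\mu_s$. If $\lambda_d<S\Gamma_d$ for all $d$, then $Y=\widetilde Y$ and $M_d=\Pi_d[0,\lambda_d]$. Since $2e\eta\le1/e$, this fails with probability at most
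\[
\sum_{c_d>0}\prob(\Gamma_d\le2\eta c_d)\le\sum_{c_d>0}\frac{(2\eta c_d)^{c_d+1}}{(c_d+1)!}\le\sum_{c_d>0}(2e\eta)^{c_d+1}\le4e^3\eta^2B<0.033 .
\]
Since $\esp(c_d/\Gamma_d)\le1$, both $\sum_d(M_d-c_dp_d)$ and $\sum_d\Pi_d[0,\lambda_d]-\Lambda$ have second moment at most $\Lambda$. Each of them is at least $\Delta/8$ in absolute value with probability at most $64\Lambda/\Delta^2<0.007$. Therefore, with probability at least $0.95$,
\begin{equation}\label{e:good}
Y=\widetilde Y\quad\text{and}\quad|r_t\,cfr(t)-\Lambda|<\Delta/4 .
\end{equation}

The divergence between the laws of $\widetilde Y$ for $i=1$ and $i=0$ is at most $\eta$, so their total variation distance is at most $0.1$. For some $i$, then, $|r_t\hat\theta(\widetilde Y)-\Lambda^i|\ge\Delta/2$ with probability at least $0.45$. By \eqref{e:good}, $r_t|\hat\theta(Y)-cfr(t)|\ge\Delta/4$ with probability at least $0.4$. This probability is an average over $p$, so the bound holds for some fixed $p$. \qed

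\medskip\noindent\textbf{Proof of Theorem \ref{t:general}.} $(i)$ The bias of $\sum_sw_sY_s$ is $\sum_dc_dp_d(\sum_sK_{ds}w_s-1)$. By independence of the cases, its variance is at most $\sum_dc_dp_d\sum_sK_{ds}w_s^2\le S\sum_sm_sw_s^2$.

$(ii)$ The minimum of $J$ exists, since $J$ does not depend on the $w_s$ with $m_s=0$ and is coercive in the others. For a vector $x$, write $y_s=\sum_dx_dK_{ds}$. Then
\[
J(w)=\max_{|x_d|\le Sc_d,\ \|u\|_2\le1}\Big\{\sum_dx_d+\sum_sw_s\big(u_s\sqrt{Sm_s}-y_s\big)\Big\}.
\]
The expression is affine in $w$ and in $(x,u)$, and $(x,u)$ ranges over a compact convex set. The minimax theorem gives
\begin{equation}\label{e:dual}
\Omega=\max\Big\{\sum_dx_d:\ |x_d|\le Sc_d\text{ for all }d,\ \ \sum_s\frac{y_s^2}{Sm_s}\le1\Big\}.
\end{equation}
Take a maximizer $x$ and apply Lemma~\ref{l:poisson} with $K^0=K^1=K$, $\lambda_d^0=\eta Sc_d$ and $\lambda^1_d=\eta(Sc_d+x_d)$. Its hypotheses hold by \eqref{e:dual}, and $\Delta=\eta\Omega$. \qed

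\medskip
Formula \eqref{e:dual} will be used in the following form. For a complex vector $x$,
\begin{equation}\label{e:test}
|x_d|\le Cc_d\ \text{ for all }d,\quad\sum_s\frac{|y_s|^2}{m_s}\le C^2\quad\Longrightarrow\quad\Omega\ge\frac SC\Big|\sum_dx_d\Big| .
\end{equation}
To see this, multiply $x$ by $S/C$ and by a unimodular number that makes its sum nonnegative, and take real parts. The choice $x_d=c_d/\sqrt{r_t}$, $C=1$ shows that always
\begin{equation}\label{e:param}
\Omega\ge S\sqrt{r_t}.
\end{equation}
For the totals with $F_d=F$, one has $y=f*x$.

\medskip\noindent\textbf{Proof of Theorem \ref{t:zeros}.} $(i)$ Assumption \textbf{A2} implies \textbf{A1} with a constant depending on $B$ and $\gamma$, so it is enough to evaluate $\Omega$. We have $r_t\asymp\gamma^t$ and $\Omega\le J(0)=Sr_t$.

If $f_0=0$, take $x_t=c_t$ and $x_d=0$ for $d<t$. Then $y=0$, and \eqref{e:test} gives $\Omega\asymp r_t$. From now on $f_0>0$, so that $m_s\asymp\gamma^s$.

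Suppose that $\zeta\le1/\gamma$. Let $\phi(z_0)=0$ with $|z_0|=\zeta$, and put $x_d=\gamma^tz_0^{t-d}$. Then $|x_d|\le\gamma^d$, and
\[
y_s=\gamma^tz_0^{t-s}\sum_{k\le s}f_kz_0^k=-\gamma^tz_0^{t-s}\sum_{k>s}f_kz_0^k .
\]
So $|y_s|\le(\gamma\zeta)^t\le1$ and $\sum_s|y_s|^2/m_s\lesssim1$. Also $|\sum_dx_d|\ge\gamma^t(1-\zeta)/2$. By \eqref{e:test}, $\Omega\asymp r_t$. Theorem~\ref{t:general}$(ii)$ then rules out uniform consistency.

Suppose that $\zeta>1/\gamma$, and let $V=\sum_sm_sa_{t-s}^2$. The weights of $CFR_A(t)$ give $\Omega\le\sqrt{SV}$. For the converse, take $y_s=m_sa_{t-s}/\sqrt V$ and $x=b*y$, so that $f*x=y$. Then
\[
\sum_sy_s^2/m_s=1,\qquad\sum_{d\le t}x_d=\sum_sa_{t-s}y_s=\sqrt V .
\]
The radius of convergence of $1/\phi$ exceeds $1/\gamma$, so $|b_j|\lesssim\gamma^j$. By the Cauchy--Schwarz inequality,
\[
x_d^2\le\sum_{j\le d}b_j^2m_{d-j}\lesssim\sum_{j\le d}\gamma^{d+j}\lesssim c_d^2 .
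\]
Hence \eqref{e:test} applies, and
\begin{equation}\label{e:V}
\Omega^2\asymp V\asymp\gamma^t\sum_{j=0}^ta_j^2\gamma^{-j}.
\end{equation}
In particular $CFR_A(t)$ attains the minimax rate.

If $\zeta>\gamma^{-1/2}$, the series in \eqref{e:V} converges, which gives the first case. Otherwise $\zeta<1$. Subtracting from $1/((1-z)\phi(z))$ its principal parts at the finitely many poles of modulus $\zeta$ shows that
\[
a_j=(j+1)^{\nu-1}\zeta^{-j}\Big(\sum_{l=1}^N\beta_l\omega_l^j+o(1)\Big),
\]
where $N\ge1$, the $\beta_l$ are nonzero, and the $\omega_l$ are distinct and unimodular. The Vandermonde matrix of the $\omega_l$ is invertible. So the sum of $|\sum_l\beta_l\omega_l^j|^2$ over any $N$ consecutive values of $j$ lies between two positive constants. It follows that the sum in \eqref{e:V} has the order of $\sum_{j\le t}(j+1)^{2\nu-2}(\gamma\zeta^2)^{-j}$. This gives the second and third cases.

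$(ii)$ Here $c_{t-j}/r_t\to\pi_j=(1-\gamma^{-1})\gamma^{-j}$. Let $\zeta>\gamma^{-1/2}$. Since $q_j\ge1\ge2S$, the variance \eqref{e:var} is largest when all $p_d=S$. By dominated convergence, $r_t$ times this maximum tends to $\sum_j\pi_j(Sq_j-S^2)$, which is the stated limit for $R_A$.

For the lower bound, fix an integer $N$ and $0<\bar p<S$. Consider the submodel with $p_{t-j}=\bar p+u_j/\sqrt{r_t}$ for $j<N$, and $p_{t-j}=0$ for $j\ge N$. The data reduce to $Y=(Y_{t-j})_{j<N}$, a sum of independent bounded vectors in $\mathbb Z^N$. A case of age $j<N$ contributes the zero vector, and the $j$-th unit vector, each with probability bounded away from $0$. Hence $\mathrm{Cov}(Y)/r_t$ tends to a nonsingular matrix $\Sigma$, which does not depend on $u$. For the same reason, the characteristic function of $Y$ is bounded in modulus by $\exp(-\epsilon r_t|\xi|^2)$ on $[-\pi,\pi]^N$, for some $\epsilon>0$. The central limit theorem, Fourier inversion and dominated convergence give, for each $u$,
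\[
\sup_{y\in\mathbb Z^N}\Big|r_t^{N/2}\,\prob_u(Y=y)-\varphi_\Sigma\Big(\frac{y-\esp_uY}{\sqrt{r_t}}\Big)\Big|\to0,
\]
where $\varphi_\Sigma$ is the centered normal density with covariance $\Sigma$.

Moreover, $(\esp_uY-\esp_0Y)/\sqrt{r_t}\to Hu$, where $H$ is the invertible triangular matrix with $H_{ij}=\pi_jf_{j-i}$ for $i\le j$. Taking ratios of probabilities shows that the submodel is locally asymptotically normal with information $H^\top\Sigma^{-1}H$. The local increment of $\sqrt{r_t}\,cfr(t)$ tends to $\sum_{j<N}\pi_ju_j=a^\top Hu$, where $a=(a_j)_{j<N}$. Therefore
\[
\liminf_t\,r_tR_A(t)\ge a^\top\Sigma a=\sum_{j<N}\pi_j(\bar pq_j-\bar p^2).
\]
Let $\bar p\uparrow S$ and $N\to\infty$.

For the linked data the same argument applies to the independent counts $\mathrm{Bin}(c_{t-j},p_{t-j}F(j))$. Now $H$ is diagonal with entries $\pi_jF(j)$, and $1/F(j)$ replaces both $a_j$ and $q_j$. \qed

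\medskip\noindent\textbf{Proof of Theorem \ref{t:curves}.} We show that $\Omega^2\asymp r_t+\Psi^2$. By \textbf{A3}, $f_0c_s\le m_s\le Bc_s$. If $\phi$ has no zeros, then the $a_j$ are bounded and $\Psi^2\le r_t$, so the claim follows from \eqref{e:param}. Otherwise let $z_1,\dots,z_N$ be the zeros, which are finite in number by \textbf{A4}.

Suppose that a power series $\chi$ has summable coefficients and vanishes at $z_0$, where $0<|z_0|<1$. Then $\chi(z)/(1-z/z_0)$ has coefficients
\begin{equation}\label{e:div}
\sum_{i\le k}\chi_iz_0^{i-k}=-\sum_{i>k}\chi_iz_0^{i-k},
\end{equation}
which are again summable. So $\phi=\phi_0\prod_l(1-z/z_l)$, where $1/\phi_0$ has summable coefficients by Wiener's lemma. Expand $\prod_l(1-z/z_l)^{-1}$ in partial fractions and apply \eqref{e:div} to each $\chi=1/\phi_0-1/\phi_0(z_l)$. This shows that $b_j$ is a linear combination of the $z_l^{-j}$ plus a summable sequence. Hence, for some constants $\beta_l$,
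\[
a_j=\sum_l\beta_lz_l^{-j}+O(1).
\]
The sum is real, because the zeros occur in conjugate pairs.

\emph{Upper bound.} Fix $u$ and let $h=t-u$. Take $w_{t-j}=a_j$ for $j<h$, and $w_{t-j}=a_j-\sum_l\beta_lz_l^{-j}$ for $j\ge h$. Then
\[
\sum_sm_sw_s^2\lesssim r_t+\sum_{s>u}c_s\zeta^{-2(t-s)}.
\]
Ages below $h$ contribute nothing to the first term of $J(w)$. At age $h+k$, the absolute value in \eqref{e:J} equals
\[
\Big|\sum_l\beta_lz_l^{-h}\sum_{i\le k}f_iz_l^{i-k}\Big|\lesssim\zeta^{-h}\,\prob(T>k),
\]
by \eqref{e:div}. Multiplying by $c_{u-k}$, summing over $k$ and using \textbf{A3} bounds the first term by a multiple of $c_u\zeta^{-h}$. Minimizing over $u$ gives $\Omega^2\lesssim r_t+\Psi^2$.

\emph{Lower bound.} We may assume $\Psi>0$. Let $z_0$ be a zero of modulus $\zeta$. Put $W_d=\sum_{s=d}^tc_s\zeta^{-2(t-s)}$, so that $W_0\ge\Psi^2$ and $W_{t+1}=0$. Define $\tilde c_s\in[0,c_s]$ by
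\[
\tilde c_s\,\zeta^{-2(t-s)}=\min\{W_s,\Psi^2\}-\min\{W_{s+1},\Psi^2\},
\]
and let $v_s=\tilde c_s\,\bar z_0^{\,-(t-s)}/\Psi$. Then $\sum_s|v_s|^2/c_s\le1$. Set
\[
x_d=\sum_{s\le d}v_sz_0^{-(d-s)}=z_0^{t-d}\,\frac{(\Psi^2-W_{d+1})_+}{\Psi}.
\]
The numerator is at most $\Psi^2$ and, by the definition of $\Psi$, at most $c_d^2\zeta^{-2(t-d)}$. So it is at most the geometric mean of the two, and $|x_d|\le c_d$.

Next, $y=f*x=\psi*v$, where $\psi(z)=\phi(z)/(1-z/z_0)$. By \eqref{e:div}, $|\psi_k|\le\prob(T>k)$ and $\sum_k|\psi_k|<\infty$. The Cauchy--Schwarz inequality and \textbf{A3} give
\[
|y_s|^2\le Bc_s\sum_{k\le s}|\psi_k|\frac{|v_{s-k}|^2}{c_{s-k}},\qquad\text{so}\qquad\sum_s\frac{|y_s|^2}{m_s}\le\frac B{f_0}\sum_k|\psi_k| .
\]
Finally, summing the geometric series,
\[
\sum_dx_d=\sum_sv_s\frac{z_0^{-(t-s)}-z_0}{1-z_0}=\frac{\Psi-z_0\sum_sv_s}{1-z_0},
\]
and $|\sum_sv_s|\le\sqrt{r_t}$. By \eqref{e:test}, $\Omega\gtrsim\Psi-\sqrt{r_t}$. Together with \eqref{e:param}, this completes the proof. \qed

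\medskip\noindent\textbf{Proof of Theorem \ref{t:square}.} In this proof weights are indexed by age, so $w_j$ stands for $w_{t-j}$. By \textbf{A5}, $r_t\le2Bc_t\tau$.

$(i)$ Consider first the totals. Given any $w$, let $E=\sum_{j<\tau}|1-(f*w)_j|$. By \textbf{A5},
\[
J(w)^2\gtrsim(Sc_tE)^2+Sm_t\sum_{i<\tau}w_i^2 .
\]
For $j<\tau$,
\[
j+1-E\le\sum_{i\le j}(f*w)_i=\sum_{i\le j}w_iF(j-i)\le F(j)\sum_{i\le j}|w_i| .
\]
Let $h=\min\{\tau,\lfloor2E\rfloor\}$. For $h\le j<\tau$ the left side is at least $(j+1)/2$. Hardy's inequality then yields
\[
\sum_{j=h}^{\tau-1}\frac1{F(j)^2}\le4\sum_{j<\tau}\Big(\frac1{j+1}\sum_{i\le j}|w_i|\Big)^2\le16\sum_{i<\tau}w_i^2 .
\]
As $h\le2E$, we get $J(w)^2\gtrsim Q_A$, and Theorem~\ref{t:general} gives the bound for $R_A$.

For the linked data,
\[
J(w)=S\sum_jc_{t-j}|1-F(j)w_j|+\Big(S\sum_jc_{t-j}F(j)w_j^2\Big)^{1/2}.
\]
Let $h$ be the number of ages $j<\tau$ with $F(j)w_j<1/2$. The first term is $\gtrsim Sc_th$. Each of the other ages below $\tau$ has $F(j)w_j^2\ge1/(4F(j))$. Since $1/F$ is nonincreasing, $J(w)^2\gtrsim Q_L$.

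Conversely, let $h$ be a minimizer in $Q_L$. If $2h>\tau$, then $J(0)=Sr_t\lesssim Sc_th$. Otherwise take $w_j=0$ for $j<h$ and $w_j=1/F(j)$ for $j\ge h$. Then $J(w)^2\lesssim Q_L$, because
\[
\sum_{j\ge\tau}\frac{c_{t-j}}{F(j)}\le\frac{r_t}{F(\tau)}\le4Bc_t\sum_{j=h}^{\tau-1}\frac1{F(j)} .
\]

$(ii)$ Let $h$ be a minimizer in $Q_A$. The error of $CFR^{(h)}(t)$ is at most $S$. If $2h>\tau$, this is $\lesssim Sc_th/r_t$, as required. Suppose that $2h\le\tau$, and take $w=a^G$. The distribution $G$ has mean $2h\ell$, so the first term of $J(w)$ is
\[
S\sum_jc_{t-j}(1-G(j))\le2B\ell\,Sc_th .
\]

The generating function of $w$ is $g(z)/((1-z)\phi(z))$, where $g(z)=(1+2h(1-z))^{-\ell}$. By \textbf{A6} it is analytic in $|z|<1$. Write $v=1/|1-z|$. Since $\operatorname{Re}(1-z)>0$, we have $|g(z)|\le\min\{1,(v/2h)^\ell\}$. For $v<2h$, the first part of \textbf{A6} gives $F(2h)\le B(2h/v)^\ell F(v)$. Therefore
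\[
|g(z)/\phi(z)|\le B^2/F(\max\{v,2h\}).
\]
On the circle $z=e^{-1/(2\tau)+i\xi}$, $|\xi|\le\pi$, one has $v\asymp x$, where $x=(\tau^{-1}+|\xi|)^{-1}$. Parseval's identity, the first part of \textbf{A6} and the substitution $|d\xi|=dx/x^2$ give
\[
\sum_{j\ge0}w_j^2e^{-j/\tau}\lesssim\int_0^\tau\frac{dx}{F(\max\{x,2h\})^2}\le2\sum_{j=h}^{\tau-1}\frac1{F(j)^2}.
\]
By \textbf{A5}, $J(w)^2\lesssim Q_A$.

It remains to account for the denominator of \eqref{e:mod}. Write it as $r_t(1-\epsilon)$, so that the first term of $J(w)$ is $S\epsilon r_t$. If $\epsilon\ge1/2$, the error is at most $S\le2J(w)/r_t$. If $\epsilon<1/2$, the standard deviation of \eqref{e:mod} is at most twice that of $CFR_w(t)$. Its bias is at most $S\epsilon$, because $cfr(t)$ is a convex combination, with weights $1-\epsilon$ and $\epsilon$, of its mean and another number, both in $[0,S]$. Truncation does not increase the error, so the root mean squared error is at most $2J(w)/r_t$ in both cases. \qed

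\medskip\noindent\textbf{Proof of Theorem \ref{t:unknown}.} $(i)$ The term $1/r_t$ comes from \eqref{e:param}. Take $F^0,F^1\in\mathcal F$, with probability functions $f^0,f^1$ and matrices $K^0,K^1$. Let $v_d=2\eta Sc_d$ if $F^0(t-d)>F^1(t-d)$, and $v_d=0$ otherwise. Put $\lambda^0=f^1*v$ and $\lambda^1=f^0*v$. Since $c$ is nondecreasing, $0\le\lambda^i_d\le2\eta Sc_d$. Also $\mu^0=\mu^1=f^0*f^1*v$, so Lemma~\ref{l:poisson} applies. After exchanging $F^0$ and $F^1$ if necessary,
\[
\Delta=\sum_dv_d\,(F^0-F^1)(t-d)\ge\eta S\sum_dc_d\,|F^0-F^1|(t-d).
\]
Taking the supremum over $F^0$ and $F^1$ gives the term $\delta^2$.

$(ii)$ Let $a$ and $b$ be computed from $F^*$, and put $\|b\|_1=\sum_j|b_j|<\infty$. Under any $F\in\mathcal F$ the variance is at most $\|b\|_1^2/r_t$. Moreover $(a*f)_j-1=(b*(F-F^*))_j$. Since $c_{t-j}\le c_{t-i}$ for $i\le j$, the bias is at most
\[
\frac1{r_t}\sum_{j=0}^tc_{t-j}\sum_{i\le j}|b_{j-i}|\,|F(i)-F^*(i)|\le\|b\|_1\,\delta
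\]
in absolute value. \qed

\end{document}
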